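# A Sharp Curtailment Threshold for Optimal Power Flow in Resistive Networks With a Common Voltage Band and No Line Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lavaei and Low proved that the optimal power flow (OPF) problem on a resistive network has zero duality gap if loads may be over-satisfied without limit. This paper determines how much over-satisfaction a polynomial-time algorithm needs. We consider direct-current networks of arbitrary topology, without line limits, whose voltages lie in a common band $[a,b]$ with $a<b\le 2a$. Let $\gamma=(a+b)/(2b)$. Two convex programs either prove the OPF problem infeasible or find an operating point that costs no more than the optimum and meets every constraint, except that a bus required to export power may export only the fraction $\gamma$ of its minimum. We prove that this constant is optimal for every such band with rational endpoints. Attaining any larger constant fraction is NP-hard, even if only one bus is required to export power and unlimited over-satisfaction is allowed at all other buses. For a $\pm5\%$ band, the threshold is a curtailment of exactly $1/21$. The lower bound rests on a network of resistors, loads, and generators that rescales squared voltages without leaving the band.**

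***Index Terms*—Convex relaxation, direct-current network, hardness of approximation, load over-satisfaction, optimal power flow.**

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network subject to limits on powers and voltages. It is nonconvex even for direct-current (DC) networks. Lavaei and Low [1, Th. 3] showed that its semidefinite programming (SDP) relaxation is exact on resistive networks once every load may receive more power than it requests. They argued that this surplus should vanish in normal operation, but gave no bound on it.

Later work found conditions under which no surplus is needed; see [2] for a survey. Gan and Low [3] proved that a second-order cone relaxation is exact for DC networks if the upper voltage limits do not bind, or if they are uniform and all lower limits on power injections are negative. Li *et al.* [4] extended the second condition to nonpositive lower limits in networks without a substation. These results leave out the case in which some bus must export power while an upper voltage limit binds. This case arises with must-run or renewable generation, and over-satisfaction at such a bus amounts to curtailing its output.

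For alternating-current networks, lower generation limits are known to cause inexact relaxations [5], and feasibility is NP-hard [6], [7]. The reductions in [6] and [7] rely on phase angles and nonzero susceptances. The argument for resistive networks in [1, App. B] minimizes $V^TYV$ over $V\in\{-1,1\}^n$. It does not cover positive line conductances, for which the all-ones vector is optimal. We know of no earlier matching upper and lower bounds on the curtailment required to solve the OPF problem efficiently.

This paper gives such bounds for DC networks with no line limits and a common voltage band $[a,b]$, where $a<b\le2a$. Define
$$\gamma:=\frac{a+b}{2b}.$$

- **Upper bound (Theorem 1).** It suffices to curtail the buses that must export power, each by at most the fraction $1-\gamma$ of its minimum export. All other constraints are met, and the cost does not exceed the OPF optimum.
- **Lower bound (Theorem 2).** Unless P = NP, no polynomial-time algorithm achieves a smaller constant fraction. This holds with a single such bus and with unlimited over-satisfaction everywhere else.

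For the band $[1-\varepsilon,1+\varepsilon]$, the threshold is $1-\gamma=\varepsilon/(1+\varepsilon)$. One might expect order $\varepsilon^2$, because the current of a constant-power device is affine in its voltage up to a relative error of that order. We show that these small errors can be made to accumulate until the network imposes, to any accuracy, a linear constraint on the *squares* of its terminal voltages.

Several tools are borrowed. The convexity of injections in the squared voltages underlies [1] and [3]. Tightening upper voltage limits before applying a relaxation is an idea from [3] and [8]. Lemma 1 is an instance of the classical method of sub- and supersolutions [9]. The use of two-prover games to prove hardness of nonconvex continuous programs goes back at least to [10].

Section II formulates the problem, Section III gives the algorithm, and Section IV develops the lower bound. Examples and conclusions follow in Sections V and VI. The final reduction and the treatment of finite precision appear in the Appendix.

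*Notations:* Inequalities, squares, and square roots of vectors are taken entrywise. We write $(x)_+=\max\{x,0\}$ and $[R]=\{1,\ldots,R\}$.

## II. OPF Problem: Formulation and Curtailment

Consider a network with buses $1,\ldots,n$. A line joining $k$ and $l$ has conductance $y_{kl}=y_{lk}>0$, and $y_{kl}=0$ if there is no line. Voltages are real and lie in $[a,b]$, where $0<a<b\le 2a$ throughout. The current and power injected at bus $k$ are
$$I_k(V)=\sum_l y_{kl}(V_k-V_l),\qquad P_k(V)=V_kI_k(V).$$
Each bus has finite limits $p_k^-\le p_k^+$ on its generation minus its load. A fixed load $d$ corresponds to $p_k^-=p_k^+=-d$. Bus $k$ is called *must-run* if $p_k^->0$.

Each bus also has a convex cost $f_k$ of degree at most two, nondecreasing on $[p_k^-,p_k^+]$. Define
$$F(V):=\sum_k f_k\big(\tilde P_k(V)\big),$$
where $\tilde P_k(V)$ is the point of $[p_k^-,p_k^+]$ nearest to $P_k(V)$. Curtailed power is therefore still paid for.

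**OPF problem:** Minimize $F(V)$ over $V\in[a,b]^n$ subject to
$$p_k^-\le P_k(V)\le p_k^+,\qquad\forall k. \tag{1}$$

Denote its value by $F^{\rm opt}$, with $F^{\rm opt}=+\infty$ if it is infeasible. The modified OPF problem of [1] drops the lower inequalities in (1). We weaken them only at must-run buses, and only by a prescribed factor. For $\tau\in[0,1]$, call $V\in[a,b]^n$ *$\tau$-feasible* if
$$\min\{p_k^-,\tau p_k^-\}\le P_k(V)\le p_k^+,\qquad\forall k. \tag{2}$$
Thus $1$-feasibility is ordinary feasibility, and a $\tau$-feasible point serves every fixed-load bus exactly.

Positive conductances give two properties:

P1) $P_k(V)$ is nonincreasing in $V_l$ for every $l\ne k$.

P2) $P_k(\sqrt w)=\sum_l y_{kl}(w_k-\sqrt{w_kw_l})$ is convex in $w$.

## III. Solving OPF With Bounded Curtailment

The algorithm uses one voltage profile for the upper power limits and another for the lower ones. The next lemma merges them.

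**Lemma 1:** Let $X\le U$ be vectors in $[a,b]^n$, and let $r\le q$. Assume that $P(X)\le q$ and $P(U)\ge r$. Then every maximizer $V$ of $\sum_kV_k^2$ over the nonempty compact set
$$\{V:\ X\le V\le U,\ P(V)\le q\}$$
satisfies $r\le P(V)\le q$.

*Proof:* Suppose that $V_k<U_k$ and $P_k(V)<q_k$. By P1), a small increase of $V_k$ preserves all constraints, contradicting maximality. Hence, for each $k$, either $P_k(V)=q_k\ge r_k$ or $V_k=U_k$. In the second case, P1) gives $P_k(V)\ge P_k(U)\ge r_k$. ∎

**Optimization 1:** Minimize $\sum_kf_k(q_k)$ over $w\in[a^2,b^2]^n$, $U\in[a,b]^n$, and $p^-\le q\le p^+$ subject to
$$P_k(\sqrt w)\le q_k,\qquad\forall k \tag{3a}$$
$$w_k\le 2bU_k-b^2,\qquad\forall k \tag{3b}$$
$$I_k(U)\ge \gamma p_k^-/U_k,\qquad\text{if }p_k^->0 \tag{3c}$$
$$I_k(U)\ge p_k^-\,\frac{\gamma a+b-U_k}{ab},\qquad\text{if }p_k^-\le0. \tag{3d}$$

**Optimization 2:** Given a solution $(w,U,q)$ of Optimization 1, maximize $\sum_kv_k$ subject to $w\le v\le U^2$ and $P(\sqrt v)\le q$.

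Both problems are convex, by P2) and the linearity of $I_k$.

**Algorithm:**

1) Solve Optimization 1. If it is infeasible, report that the OPF problem is infeasible.
2) Otherwise, solve Optimization 2 and return $V=\sqrt v$.

**Theorem 1:** For the OPF problem of Section II, the following statements hold:

1) If Optimization 1 is infeasible, so is the OPF problem.
2) Otherwise, the algorithm returns a $\gamma$-feasible point $V$ with $F(V)\le F^{\rm opt}$.
3) Given rational data and $\eta\in(0,1)$, one can either certify that the OPF problem is infeasible or find a rational $V\in[a,b]^n$ that satisfies the power and cost inequalities of Part 2) up to an additive error $\eta$. The running time is polynomial in the input size and $\log(1/\eta)$.

*Proof:* Let $V$ be feasible for the OPF problem, and set
$$w=V^2,\qquad q=P(V),\qquad U_k=b-\gamma(b-V_k).$$
Then $V_k\le U_k\le b$, and (3a) holds. Constraint (3b) follows from
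$$2bU_k-b^2=b^2-(a+b)(b-V_k)\ge V_k^2.$$
Moreover, $I_k(U)=\gamma I_k(V)\ge\gamma p_k^-/V_k$. This gives (3c), because $U_k\ge V_k$. It also gives (3d), because on $[a,b]$
$$\frac{\gamma}{V_k}\le\frac{\gamma(a+b-V_k)}{ab}=\frac{\gamma a+b-U_k}{ab}.$$
So the value of Optimization 1 is at most $F^{\rm opt}$, which proves Part 1).

Now let $(w,U,q)$ solve Optimization 1, and put $r_k=\min\{p_k^-,\gamma p_k^-\}$. By (3b), $w\le U^2$. By (3c), $P_k(U)\ge r_k$ at every must-run bus. For the other buses, we use
$$0\le U_k(\gamma a+b-U_k)\le\frac{(\gamma a+b)^2}{4}\le ab. \tag{4}$$
With $s=\sqrt{a/b}$, the last inequality is equivalent to
$$(s-1)(s^3+s^2+2s-2)\le0,$$
which holds because $0.7<s<1$. Multiplying (3d) by $U_k$ and applying (4) gives $P_k(U)\ge p_k^-=r_k$.

Lemma 1, with $X=\sqrt w$, shows that the returned point satisfies $r\le P(V)\le q$. It is therefore $\gamma$-feasible. Since $\tilde P_k(V)\le q_k$, we also have $F(V)\le\sum_kf_k(q_k)\le F^{\rm opt}$. Part 3) is proved in Appendix B. ∎

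*Remark 1:* Without must-run buses, the algorithm returns a global optimum of the OPF problem, in agreement with [3] and [4]. The proof also allows bus-dependent lower voltage limits $a_k\in[a,b]$, imposed as $w_k\ge a_k^2$.

## IV. Optimality of the Curtailment Factor

The next theorem is the main result.

**Theorem 2:** Fix rational numbers $0<a<b\le2a$ and a constant $\tau\in(\gamma,1]$. There is $\eta_0>0$ for which it is NP-hard to distinguish the following cases, among instances of the OPF problem of Section II whose only must-run bus is bus 1:

1) The OPF problem is feasible.
2) Every $V\in[a,b]^n$ with $P_k(V)\le p_k^++\eta_0$ for all $k\ne1$ satisfies $P_1(V)<\tau p_1^--\eta_0$.

This remains true when all conductances and limits have a fixed common denominator and polynomially bounded magnitude.

Case 2) uses no lower power limit at the buses $k\ne1$, so unlimited over-satisfaction at those buses does not help. It also tolerates a constant additive error, whereas Theorem 1 achieves an exponentially small one.

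The two theorems also settle the approximability of the largest export from one bus.

**Corollary 1:** Fix a band as in Theorem 2, and assume $p_k^-\le0$ for all $k\neq1$. Let $H$ be the maximum of $P_1(V)$ over $V\in[a,b]^n$ subject to (1) for $k\ne1$, and assume $H>0$. For any $\eta\in(0,1)$, a point that meets these power limits up to $\eta$ and has $P_1(V)\ge\gamma H-\eta$ can be found in time polynomial in the input size and $\log(1/\eta)$. Unless P = NP, $\gamma$ cannot be replaced by a larger constant.

*Proof:* See Appendix B. ∎

To see where $\gamma$ comes from, associate with a bus $t$ the normalized drops in voltage and in squared voltage:
$$d_t:=\frac{b-V_t}{b-a},\qquad x_t:=\frac{b^2-V_t^2}{b^2-a^2}. \tag{5}$$
A generator at voltage $b$ exports an amount that is linear in the drops $d_t$ of its neighbors. Suppose that the rest of the network imposes $\sum_tx_t\le1$ on a large group of these neighbors. Spending this budget on one bus gives $\sum_td_t=1$, whereas spreading it thinly gives about $\gamma$. We now construct networks that impose such budgets.

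### A. Directed Circuits

It is convenient to work first with an idealized model in which a bus does not load the buses that feed it.

A *circuit* is a finite directed acyclic graph. Each node without predecessors is designated a *terminal* or a *free node*. Every other node $k$ is a *gate*. A gate has a rational constant $c_k$ and positive rational weights $\alpha_{kj}$ on its predecessors, with $\sum_j\alpha_{kj}=1$. A *solution* assigns a voltage in $[a,b]$ to every node so that every gate satisfies
$$g_k(V):=V_k\Big(V_k-\sum_j\alpha_{kj}V_j\Big)-c_k\le0. \tag{6}$$
Gates and free nodes are called *internal*.

**Lemma 2:** Let $\Omega$ be an open set containing all solutions of a circuit. There exist a resistive network on the same nodes with rational conductances, rational limits $p_k^+$ at the internal nodes, and $\eta>0$ such that:

1) Every solution of the circuit satisfies $P_k(V)\le p_k^+$ at all internal nodes.
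2) Every vector with entries in $[a,b]$ that satisfies $P_k(V)\le p_k^++\eta$ at all internal nodes belongs to $\Omega$.

*Proof:* Number the nodes $1,\ldots,m$ in topological order. The continuous function $\max_kg_k$ is positive on the compact set $[a,b]^m\setminus\Omega$. Hence it exceeds $3\xi$ there for some rational $\xi>0$.

Choose a rational $\lambda\in(0,1)$ with $m\lambda b^2\le\xi$. Replace each arc $j\to k$ by a line of conductance $\alpha_{kj}\lambda^k$. The lines from a gate $k$ to its successors have conductance at most $\lambda^{k+1}$, so
$$\big|\lambda^{-k}P_k(V)-c_k-g_k(V)\big|\le\xi,\qquad\forall V\in[a,b]^m.$$
Set $p_k^+=\lambda^k(c_k+\xi)$ at each gate. At each free node, use the limit $p_k^+=b^2\sum_ly_{kl}$, which never binds. Part 1) follows. With $\eta=\lambda^m\xi$, the hypothesis of Part 2) gives $g_k(V)\le3\xi$ at every gate, so $V\in\Omega$. ∎

### B. Rescaling Squared Voltages

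Fix a rational $\rho\in(0,1)$ so close to $1$ that
$$\hat a:=a/\rho\ <\ \hat b:=\rho b.$$
Define the *deficit* of a voltage $X$ as $z(X):=\hat b^2-X^2$.

**Lemma 3:** Let $\mu=\rho^{2J}$ for an integer $J\ge1$, and let $\vartheta>0$. There is a circuit with one terminal $t$ and a designated output gate $o$ such that:

1) For every $V_t\in[\hat a,\hat b]$, there is a solution with $z(V_o)=\mu z(V_t)$.
2) Every solution satisfies $z(V_o)\ge\mu\,(z(V_t)-\vartheta)$.

*Proof:* The circuit is built in three steps. Let $N$ be a large integer, chosen last, and put $\omega=b^4/(4a^2N)$.

*Step 1 (shifters).* For a rational $\Delta$ with $|\Delta|\le b^2$, a *$\Delta$-shifter* is a path of $N$ gates attached to an input node. Each gate has one predecessor and the constant
$$c=\frac{\Delta}{2N}+\frac{\Delta^2}{8a^2N^2}.$$
If $X$ and $X'$ are consecutive voltages on the path, then
$$2X'(X'-X)=X'^2-X^2+(X'-X)^2. \tag{7}$$
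Hence (6) implies $X'^2-X^2\le2c$. Summing along the path, every solution satisfies
$$V_{\rm out}^2\le V_{\rm in}^2+\Delta+\omega. \tag{8}$$

Conversely, suppose that $V_{\rm in},V_{\rm out}\in[a,b]$ and $V_{\rm out}^2=V_{\rm in}^2+\Delta$. Interpolate the squared voltages linearly along the path. Then $|X'-X|\le|\Delta|/(2aN)$, and (7) shows that every gate satisfies (6). Thus an exact shift by $\Delta$ is possible whenever both ends lie in the band.

*Step 2 (cells).* Put
$$\Delta_1=(\rho^{-2}-1)\hat b^2=b^2-\hat b^2,\qquad\Delta_2=(\rho^2-1)\hat b^2,\qquad\beta=\frac1{1+\rho}.$$
A *cell* passes its first input $X$ through a $\Delta_1$-shifter and its second input $Y$ through a $\Delta_2$-shifter. The resulting voltages $X'$ and $Y'$ feed an output gate with constant $0$ and respective weights $\beta\rho$ and $(1-\beta)/\rho$. These weights sum to $1$.

In any solution, the output voltage $O$ satisfies $O\le\beta(\rho X')+(1-\beta)(Y'/\rho)$. Convexity of the square gives
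$$O^2\le\beta\rho^2X'^2+(1-\beta)\rho^{-2}Y'^2.$$
By (8),
$$X'^2\le\rho^{-2}\hat b^2-z(X)+\omega,\qquad Y'^2\le\rho^2\hat b^2-z(Y)+\omega.$$
Therefore
$$z(O)\ge\beta\rho^2z(X)+(1-\beta)\rho^{-2}z(Y)-\rho^{-2}\omega. \tag{9}$$

The convexity step loses nothing along the following family of voltages. For $V_t\in[\hat a,\hat b]$ and $j\ge0$, define
$$T_j:=\sqrt{\hat b^2-\rho^{2j}z(V_t)}\in[\hat a,\hat b].$$
For $j\ge1$,
$$T_{j-1}^2+\Delta_1=(T_j/\rho)^2,\qquad T_{j+1}^2+\Delta_2=(\rho T_j)^2. \tag{10}$$
Both $T_j/\rho$ and $\rho T_j$ lie in $[a,b]$, and their weighted average at the output gate is $T_j$. So a cell with inputs $T_{j-1}$ and $T_{j+1}$ has a solution with output $T_j$.

*Step 3 (recursion).* Define circuits $\mathcal C(j,i)$ for integers $j,i\ge0$:

- $\mathcal C(0,i)$ is the terminal $t$, which is also its output.
- For $j\ge1$, $\mathcal C(j,0)$ is a free node followed by a $(-\Delta_1)$-shifter.
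- For $j,i\ge1$, $\mathcal C(j,i)$ is a cell whose first and second inputs are the outputs of copies of $\mathcal C(j-1,i-1)$ and $\mathcal C(j+1,i-1)$. The copies share no node other than $t$.

If $V_t\in[\hat a,\hat b]$, then $\mathcal C(j,i)$ has a solution with output $T_j$. This is clear for $j=0$. For $i=0$ and $j\ge1$, put the free node at $(T_j^2+\Delta_1)^{1/2}\in[a,b]$. The remaining cases follow from (10) by induction on $i$.

For the reverse bound, consider a random walk on the integers that moves down with probability $\beta$ and up otherwise. Let $\varphi(j,i)$ be the probability that it reaches $0$ from $j$ within $i$ steps. We claim that the output $O$ of every solution of $\mathcal C(j,i)$ satisfies
$$\rho^{-2j}z(O)\ge\varphi(j,i)\,z(V_t)-M(j,i)\,\omega, \tag{11}$$
where $M(j,i)$ depends only on $j$, $i$, and $\rho$.

For $j=0$, this holds with $M=0$. For $i=0$ and $j\ge1$, (8) gives $z(O)\ge-\omega$, which suffices because $\varphi(j,0)=0$. For the induction step, multiply (9) by $\rho^{-2j}$ and use
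$$\varphi(j,i)=\beta\varphi(j-1,i-1)+(1-\beta)\varphi(j+1,i-1).$$

Since $\beta>1/2$, we have $\varphi(J,i)\to1$ as $i\to\infty$. Choose $i$ with $(1-\varphi(J,i))b^2\le\vartheta/2$, and then $N$ with $M(J,i)\omega\le\vartheta/2$. As $|z(V_t)|\le b^2$, the circuit $\mathcal C(J,i)$ has both required properties. ∎

### C. Networks That Impose a Budget

**Lemma 4:** Let $K\ge1$ be an integer and $\delta\in(0,1)$. There are rationals $\hat a<\hat b$ in $[a,b]$, with $\hat a\le a+\delta(b-a)$, and a number $\eta>0$ with the following property. For every $\ell\in[K]$, there is a resistive network with $\ell$ terminals, rational conductances, and rational limits $p_k^+$ at its internal buses such that:

1) If one terminal is at $\hat a$ and the others are at $\hat b$, the internal voltages can be chosen in $[a,b]$ so that $P_k\le p_k^+$ at every internal bus.
2) If all voltages lie in $[a,b]$ and $P_k\le p_k^++\eta$ at every internal bus, then the terminals satisfy $\sum_tx_t<1+\delta$.

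*Proof:* Put $D=b^2-a^2$. Choose a rational $\rho<1$ so close to $1$ that $\hat a=a/\rho$ and $\hat b=\rho b$ satisfy the stated conditions and
$$K(b^2-\hat b^2)<\delta D/3.$$
Next choose $J$ with $\mu=\rho^{2J}<\delta/3$, and $\vartheta>0$ with $K\vartheta<\delta D/3$. Let $Z=z(\hat a)$, so that $0<Z\le\min\{D,\hat b^2\}$.

Attach a copy of the circuit of Lemma 3 to each terminal $t$, and call its output voltage $O_t$. Feed these outputs, with equal weights, into one further gate with constant $a(a-\theta)$, where
$$\theta:=\hat b-\frac{\mu Z}{(2-\mu)\hat b\,\ell}.$$
Let $\bar O$ be the average of the $O_t$. The function $V(V-\bar O)$ is nondecreasing for $V\ge a$, because $\bar O\le b\le2a$. Hence the last gate can satisfy (6) if and only if it does so at voltage $a$, that is, if and only if $\bar O\ge\theta$.

In the situation of Part 1), Lemma 3 lets all outputs equal $\hat b$, except one that equals $(\hat b^2-\mu Z)^{1/2}$. This number is at least $(1-\mu)\hat b$, so
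$$\hat b-(\hat b^2-\mu Z)^{1/2}=\frac{\mu Z}{\hat b+(\hat b^2-\mu Z)^{1/2}}\le\frac{\mu Z}{(2-\mu)\hat b}.$$
Thus $\bar O\ge\theta$, and the circuit has a solution.

Now take any solution. Since $z(O_t)\le2\hat b(\hat b-O_t)$ and $\bar O\ge\theta$,
$$\sum_tz(O_t)\le\frac{2\mu Z}{2-\mu}\le\mu(1+\mu)D.$$
Part 2) of Lemma 3 then gives
$$\sum_t(b^2-V_t^2)\le(1+\mu)D+K\vartheta+K(b^2-\hat b^2)<(1+\delta)D.$$
Apply Lemma 2 with $\Omega=\{V:\sum_tx_t<1+\delta\}$, and take the smallest $\eta$ over $\ell\in[K]$. ∎

Appendix A proves Theorem 2 by imposing overlapping budgets, arranged so that concentrating them requires solving an NP-hard labeling problem.

*Remark 2:* It matters that the upper power limits are kept, up to the tolerance $\eta_0$. Write (1) as $p_k^-/V_k\le I_k(V)\le p_k^+/V_k$. Replace $1/V_k$ by its chord $(a+b-V_k)/(ab)$ in the upper inequality when $p_k^+>0$, and in the lower inequality when $p_k^-<0$. The result is a convex relaxation of the feasible set. Its points need no curtailment, but may exceed maximum exports and maximum consumptions by the factor $(a+b)^2/(4ab)$. Theorem 2 shows that, unless P = NP, this second-order overload cannot be exchanged for a second-order curtailment.

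## V. Examples

### A. Example 1: The SDP Relaxation Gives No Such Guarantee

Join two buses by a line of unit conductance. Require bus 1 to export $b^2-a^2$ and bus 2 to inject zero. The matrix
$$W=\begin{bmatrix}b^2&a^2\\a^2&a^2\end{bmatrix}\succeq0$$
is feasible for the SDP relaxation of [1], since $W_{11}-W_{12}=b^2-a^2$ and $W_{22}-W_{12}=0$. However, $P_2(V)=0$ forces $V_1=V_2$, so no $\tau$-feasible point exists for any $\tau>0$.

Optimization 1 detects this infeasibility. Constraints (3c) and (3d) require $I_1(U)>0$ and $I_2(U)\ge0$, whereas $I_1(U)+I_2(U)=0$.

### B. Example 2: Standard Voltage Bands

Table I lists the threshold for three bands. The last column shows the second-order error from Remark 2.

**TABLE I. Curtailment thresholds**

| Band | $\gamma$ | Curtailment $1-\gamma$ | $(a+b)^2/(4ab)-1$ |
|---|---|---|---|
| $\pm1\%$ | $100/101$ | $0.99\%$ | $0.01\%$ |
| $\pm5\%$ | $20/21$ | $4.76\%$ | $0.25\%$ |
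| $\pm10\%$ | $10/11$ | $9.09\%$ | $1.01\%$ |

## VI. Conclusion

For DC networks without line limits and with a common voltage band $[a,b]$, where $a<b\le2a$, the unlimited over-satisfaction allowed in [1] can be reduced to the fraction $(b-a)/(2b)$ of the minimum export at each must-run bus, and to zero elsewhere. Unless P = NP, no polynomial-time method achieves a smaller constant fraction, even with a single must-run bus.

The lower bound is a worst-case statement, and its networks have widely differing conductances. We have not determined the threshold for networks with comparable conductances or for bands with $b>2a$.

## Appendix

### A. Proof of Theorem 2

A *Label Cover* instance consists of a simple bipartite graph without isolated vertices, with edge set $E$, and a map $\pi_e:[R]\to[R]$ for every edge. Write $e=(u,v)$, with $u$ on the left and $v$ on the right. A labeling $\sigma$ of the vertices satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. We use the following consequence of the PCP theorem [11] and the parallel repetition theorem [12].

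*For every $\zeta>0$, there is a constant $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than the fraction $\zeta$ of the edges.*

Fix $\delta\in(0,1)$ such that
$$\gamma(1+\delta)(1+2\delta)<\tau(1-\delta). \tag{12}$$
Take $R$ for $\zeta=\delta^2/4$, and apply Lemma 4 with $K=2R$. The resulting networks, and the numbers $\hat a,\hat b,\eta$, do not depend on the Label Cover instance.

**Construction.** Create a terminal bus $(u,\sigma)$ for every left vertex $u$ and label $\sigma\in[R]$. Join it to bus 1 by a line of conductance $\deg(u)$.

For every ordered pair of edges $e=(u,v)$ and $e'=(u',v)$ with the same right endpoint, and every $\Lambda\subseteq[R]$, define
$$S(e,e',\Lambda):=\{(u,\sigma):\pi_e(\sigma)\notin\Lambda\}\cup\{(u',\sigma):\pi_{e'}(\sigma)\in\Lambda\}.$$
We allow $e=e'$, in which case this set consists of all terminals of $u$. The union is always disjoint and has at most $2R$ elements. To each nonempty set, attach a separate copy of the network of Lemma 4 with that set as its terminals.

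The power limits are as follows:

- An internal bus has the limit $p_k^+$ from Lemma 4 and $p_k^-=\min\{p_k^+,0\}$. It is a fixed load or a generator that can be turned off.
- A terminal has the limits $p_t^\pm=\pm b^2\sum_ly_{tl}$, which never bind.
- Bus 1 has $p_1^-=p_1^+=b|E|\big[(b-\hat a)+(R-1)(b-\hat b)\big]$.

Bus 1 is the only must-run bus. The construction takes polynomial time, and its data have a fixed common denominator and polynomial magnitude. With $B:=b(b-a)|E|$, we have
$$p_1^-\ge(1-\delta)B. \tag{13}$$

**Case 1: Some labeling satisfies all edges.** Define $X$ by putting bus 1 at $b$, each terminal $(u,\sigma_u)$ at $\hat a$, and all other terminals at $\hat b$. Since $\pi_e(\sigma_u)=\sigma_v=\pi_{e'}(\sigma_{u'})$, each set $S(e,e',\Lambda)$ contains exactly one terminal at $\hat a$. By Part 1) of Lemma 4, $X$ extends to the internal buses with $P(X)\le p^+$. Moreover, $P_1(X)=p_1^-$.

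Obtain $U$ from $X$ by raising every internal voltage to $b$. Then $P_k(U)\ge0\ge p_k^-$ at each internal bus. Bus 1 is adjacent only to terminals, so $P_1(U)=p_1^-$. Hence $X\le U$ and $P(U)\ge p^-$. Lemma 1 gives a point satisfying (1), so the OPF problem is feasible.

**Case 2: No labeling satisfies more than the fraction $\delta^2/4$ of the edges.** Let $V\in[a,b]^n$ satisfy $P_k(V)\le p_k^++\eta$ for all $k\ne1$. By Part 2) of Lemma 4,
$$\sum_{t\in S(e,e',\Lambda)}x_t\le1+\delta \tag{14}$$
for all $e,e',\Lambda$ as above. For a left vertex $u$, define
$$\mathcal H_u:=\{\sigma:x_{u,\sigma}\ge\delta\},\qquad m_u:=\sum_{\sigma\in[R]}x_{u,\sigma},\qquad h_u:=\sum_{\sigma\in\mathcal H_u}x_{u,\sigma}.$$
Taking $e=e'$ in (14) gives $m_u\le2$, and hence $|\mathcal H_u|\le2/\delta$.

Choose $e'=(u',v)$ uniformly from $E$, and then $e=(u,v)$ uniformly among the edges at $v$. The edge $e$ is then also uniform on $E$. Define
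$$\nu(e,e'):=\sum_{\sigma:\ \pi_e(\sigma)\in\pi_{e'}(\mathcal H_{u'})}x_{u,\sigma}.$$

We claim that $\mathbb E\,\nu\le\delta$. To see this, label the vertices independently at random:

- A left vertex $u'$ takes a uniform element of $\mathcal H_{u'}$, or an arbitrary label if this set is empty.
- A right vertex $v$ picks a uniform incident edge $e=(u,v)$. It then picks each $\sigma$ with probability $x_{u,\sigma}/2$ and takes the label $\pi_e(\sigma)$. With the remaining probability, it takes an arbitrary label.

For a fixed edge $e'$, the label of $v$ lies in $\pi_{e'}(\mathcal H_{u'})$ with probability at least $\mathbb E_e\,\nu(e,e')/2$. Given this event, $e'$ is satisfied with probability at least $\delta/2$. The expected fraction of satisfied edges is therefore at least $(\delta/4)\,\mathbb E\,\nu$. It is also at most $\delta^2/4$, which proves the claim.

Now apply (14) with $\Lambda=\pi_{e'}(\mathcal H_{u'})$ to obtain
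$$m_u-\nu(e,e')+h_{u'}\le1+\delta.$$
Since $u$ and $u'$ have the same distribution,
$$\mathbb E\,(m_u+h_u)\le1+2\delta. \tag{15}$$

It remains to convert (15) into a bound on $P_1$. By (5),
$$d_t=\frac{a+b}{b+V_t}\,x_t\le x_t\le2\gamma x_t.$$
If $x_t<\delta$, then $d_t<\delta$ and $b+V_t\ge(2-\delta)b$, so $d_t\le\gamma(1+\delta)x_t$. Consequently,
$$\sum_\sigma d_{u,\sigma}\le\gamma(1+\delta)(m_u-h_u)+2\gamma h_u\le\gamma(1+\delta)(m_u+h_u).$$
Together with (15), this yields
$$P_1(V)\le b\sum_{u,\sigma}\deg(u)\,(b-V_{u,\sigma})=B\;\mathbb E\sum_\sigma d_{u,\sigma}\le\gamma(1+\delta)(1+2\delta)B.$$
By (12) and (13), $\tau p_1^--P_1(V)$ is bounded below by a positive constant that does not depend on the instance. Any positive $\eta_0$ smaller than both this constant and $\eta$ gives Case 2) of the theorem. ∎

### B. Remaining Proofs

*Proof of Part 3) of Theorem 1:* We use the following consequence of the ellipsoid method [13]. A convex Lipschitz function on a rational box, computable to any precision in polynomial time, can be minimized to additive error $\xi$ in time polynomial in the input size, the logarithm of its Lipschitz constant, and $\log(1/\xi)$.

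Let $L\ge\max\{1,b\}$ bound the Lipschitz constants, in the maximum norm, of all $f_k$ on $[p_k^-,p_k^+]$ and all $P_k(\sqrt{\cdot})$ on $[a^2,b^2]^n$. Let $C$ bound $|\sum_kf_k(q_k)|$ for $p^-\le q\le p^+$. Both can be chosen with polynomial bit size. Fix a rational $\xi\in(0,1)$.

Add to the objective of Optimization 1 the largest violation of (3), multiplied by $(2C+1)/\xi$. Minimize this function over the box to accuracy $\xi$. If Optimization 1 is feasible, the resulting point has violation at most $\xi$ and satisfies $\sum_kf_k(q_k)\le F^{\rm opt}+\xi$. Evaluating the violation numerically, we either certify that it exceeds $\xi$ and report infeasibility, or certify that it is at most $2\xi$.

In the latter case, replace $w$ by $\min\{w,U^2\}$. Put $q_k'=q_k+4L\xi$ and $r_k=\min\{p_k^-,\gamma p_k^-\}$. Then
$$P_k(\sqrt w)\le q_k',\qquad P_k(U)\ge r_k-2L\xi.$$
Maximize, to accuracy $\xi/2$ over $w\le v\le U^2$, the concave function
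$$\sum_kv_k-\frac{nb^2+1}{\xi}\max_k\big(P_k(\sqrt v)-q_k'\big)_+.$$
Comparison with $v=w$ shows that $P_k(\sqrt v)\le q_k'+\xi$ for all $k$.

If $P_k(\sqrt v)\le q_k'-L\xi$ and $v_k\le U_k^2-\xi$, then raising $v_k$ by $\xi$ does not increase the penalty, by P1). It would improve the objective by at least $\xi$, which is impossible. Hence either $P_k(\sqrt v)>q_k'-L\xi\ge r_k$, or $v_k>U_k^2-\xi$. In the second case, P1) gives $P_k(\sqrt v)\ge P_k(U)-L\xi$. Therefore
$$r_k-3L\xi\le P_k(\sqrt v)\le q_k+5L\xi,\qquad F(\sqrt v)\le F^{\rm opt}+\xi+5nL^2\xi.$$
Take $\xi\le\eta/(12nL^2)$, so that every error is at most $\eta/2$. Rounding $\sqrt v$ within $[a,b]^n$ to polynomially many bits completes the proof. ∎

*Proof of Corollary 1:* Give bus 1 the upper limit $p_1^+=b^2\sum_ly_{1l}$, which exceeds $H$. The OPF problem is feasible whenever $0\le p_1^-\le H$. Bisect on $p_1^-\in[0,p_1^+]$ using Part 3) of Theorem 1 with accuracy $\eta/2$. Lower the upper endpoint when infeasibility is certified, and raise the lower endpoint otherwise. The upper endpoint always exceeds $H$. Once the interval is shorter than $\eta/2$, the point returned at the lower endpoint has $P_1(V)\ge\gamma H-\eta$.

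Conversely, suppose that an algorithm achieves a constant factor $\tau\in(\gamma,1]$. Run it, within its time bound and with $\eta\le\eta_0$, on an instance from Theorem 2. In Case 1), $H\ge p_1^-$, so it returns a point that meets the limits at all $k\ne1$ up to $\eta_0$ and has $P_1(V)\ge\tau p_1^--\eta_0$. In Case 2), no such point exists. Checking the output distinguishes the two cases, so P = NP. ∎
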